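# Non-manipulable Learning in Budgeted Games with Exponentially Many Optimizer Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a budget-constrained learner that plays $T$ rounds of an unknown game against a strategic optimizer. Fikioris, Sivan and Tardos gave an efficient learner that holds the optimizer to its Budgeted Stackelberg Equilibrium (BSE) value and has low regret against stationary play. Their error term is polynomial in the number of optimizer actions, and it is vacuous once the learner can face $T^{2/3}$ different utility-cost vectors.

We remove this dependence. If the learner has $n$ actions, a per-round budget $\rho$, and $B$-bit utilities and costs, our polynomial-time learner holds every optimizer to $\mathtt{BSE}\cdot T+\tilde O(n^6BT^{2/3}/\rho)$, however many actions the optimizer has. In every game it also retains the earlier $\sqrt T$ guarantee, with smaller lower-order terms. Its regret on any stationary interval of length $\ell$ is $O(\sqrt{\ell\log(enT/\ell)}/\rho)$, whatever happens outside the interval. The previous bound was $O(\sqrt{SnT}/\rho)$ for a horizon made of $S$ stationary pieces.

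## 1 Introduction

An automated bidder may have a handful of options, while the platform it faces chooses among a vast number of prices and allocations. If the platform knows the bidder's learning algorithm, it can plan against it. Ideally, the time the bidder needs to protect itself should depend only on the size of its own decision problem.

Fikioris, Sivan and Tardos [FST26b] model such interactions as *repeated budgeted games*. A learner with $n$ actions and budget $\rho T$ faces an optimizer. After each round it sees an *outcome*: the utility and cost of each of its own actions. Sublinear adversarial regret is impossible here [MTY09], so they set two other goals:

1. *Non-manipulability:* no optimizer earns much more than $\mathtt{BSE}\cdot T$, the value of committing to a strategy that the learner answers with a budgeted best response.
2. *Low interval stochastic regret:* where the optimizer's play is i.i.d., the learner does almost as well as its best response.

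Their main theorem achieves both, but it keeps a separate calibration account for each of the $K$ distinct outcomes. Its bound on the optimizer's gain exceeds $T$ when $K\ge T^{2/3}$. Even with utilities and costs in $\{0,1\}$, $K$ can be exponential in $n$. This leads to our question:

> *Can an efficient budgeted learner be non-manipulable at a polynomial rate that does not depend on the number of optimizer actions?*

**Our results.** It can, in the same model and with no loss in the earlier bounds. A game has *precision $B$* if the learner's utilities and costs are multiples of $1/Q$ for some integer $Q\le 2^B$. We set $B=\infty$ if there is no such $Q$. The optimizer's payoffs are unrestricted.

**Theorem 1.1** (Informal version of Theorem 6.4). *There is a polynomial-time learner that knows only $n,\rho,T$ and its null action, never exceeds its budget, and guarantees both of the following.*

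1. *Non-manipulability: the expected gain of every adaptive optimizer over $\mathtt{BSE}\cdot T$ is*
$$O\left(\min\left\{n\sqrt{KT}+\frac K\rho,\ \ \frac{n^6(B+\log n)\,T^{2/3}\log^4T}{\rho}\right\}+\frac{\sqrt{T\log n}}{\rho}\right).$$
2. *Low interval stochastic regret: on every stationary interval of length $\ell$, the expected regret is $O(\sqrt{\ell\log(enT/\ell)}/\rho)$.*

Section 7 extends this to budgeted optimizers. It also removes the dependence on $B$ when the learner knows its own matrices.

### 1.1 Comparison With the Earlier Guarantee

| Guarantee | [FST26b, Theorem 6.7] | This paper |
|---|---|---|
| Gain, $K$ outcomes | $(n\sqrt K+\sqrt n/\rho)(\sqrt T+K)$ | $n\sqrt{KT}+(K+\sqrt{T\log n})/\rho$ |
| Gain, any number of outcomes | no sublinear bound | $\tilde O(n^6BT^{2/3}/\rho)$ |
| Regret, interval of length $\ell$ | $\sqrt{SnT}/\rho$ | $\sqrt{\ell\log(enT/\ell)}/\rho$ |
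| Play outside the interval | $S$ stationary pieces in total | arbitrary |

Their statement has the number of optimizer actions under the first square root, but their proof gives $K$.

Up to an absolute constant, our bounds are never larger. Since $K$ can be $2^{\Theta(nB)}$, the horizon needed to guarantee a small per-round gain drops from exponential to polynomial in $n$ and $B$. The regret bound loses the factor $\sqrt S$, replaces $n$ by a logarithm, and scales with the length of the interval.

We do not improve the term $n\sqrt{KT}$ for a fixed game as $T\to\infty$. We also do not know whether the exponent $2/3$ or the dependence on $B$ is necessary.

### 1.2 Why Large Games Are Hard: Three Challenges

**1. Approximate best responses are not enough.** Forecasting only the $2n$-dimensional mean outcome would avoid $K$. However, the BSE is defined by exact best responses, so a tiny error in the mean can be worth a constant per round to the optimizer. Errors must be cancelled exactly, using actions the optimizer really has.

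**2. Best-response regions are not convex.** Two forecasts can share a best response that their average does not have [FST26b, Appendix F]. Convexity returns if we fix both the mixing weight and the dual multiplier. Both are continuous, and a separate account for each cell of a two-dimensional grid is expensive.

**3. Rounding causes regret.** We will move forecasts by about $T^{-1/3}$. Doing so throughout a long stationary interval could cost $T^{2/3}$ in regret.

### 1.3 Our Techniques

**Snapping.** We write outcomes in a well-conditioned basis of observed outcomes and add a little of each basis element to the forecast. This lets us place the dual multiplier exactly on a small grid. The added mass is also a reserve that can absorb small forecast errors.

**Regrouping.** The learner never rounds its mixing weight. Instead, the analysis sorts the rounds by weight and redistributes them fractionally along a binary tree. Each resulting group has a forecast error only polylogarithmic in $T$, which its reserve absorbs. The group then becomes an exact commitment, worth at most $\mathtt{BSE}$ per round.

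**Certified estimates.** When it can, the learner best responds to an unperturbed empirical mean. A linear program bounds what any optimizer could have gained from this. The learner falls back on snapped forecasts only if this bound grows or the mean drifts.

### 1.4 Related Work

**Strategizing against learners.** This subject began with [BMSW18], and its connection to swap regret is due to [DSS19, MMSS22]. Quantitative versions typically involve a gap parameter of the game. See [LC24], which also repairs approximate best responses by mixing in other strategies. The rates of [ACMMSS25] depend on the dimension of the game and assume that the optimizer's action is observed. The BSE was introduced in [FST26a].

Our closest predecessor is [FST26b]. From it we take the spending rule, the use of dual multipliers to bound regret, the function-space norm used for small $K$, and the computation of forecasts by simulated gradient ascent.

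**Calibration.** Our forecaster is a form of defensive forecasting [VTS05], and it follows the known reduction from calibration to online learning [FH21, NRRX25, FP26]. Our basis is a barycentric spanner [AK08]. Moving rounds between nearby predictions in hindsight is the idea behind distance to calibration [BGHN23, QZ24, ACRS24]. Those results concern binary outcomes, whereas we must balance a whole vector.

**Learning on intervals.** Dyadic covers are standard in strongly adaptive learning [DGS15]. Interval guarantees under long-term constraints, without an optimizer, appear in [BLR25]. We choose estimation windows by Lepski's method [Lep91], as [HW23] does.

## 2 Model and Definitions

The game has matrices $U_O,U_L,C_L$ with entries in $[0,1]$, finitely many rows, and $n\ge2$ columns. It lasts $T\ge3$ rounds. In round $t$ the optimizer picks a row $i_t$ and the learner simultaneously picks a column $j_t$. The optimizer may use the entire past, including the learner's earlier randomness.

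The learner then sees the outcome $v_t=(u_t,c_t)=(U_L[i_t,:],C_L[i_t,:])$. It may spend at most $\rho T$ in total, where $\rho\in(0,1]$, and its null action $j_0$ always costs $0$. Outcomes therefore lie in $\mathcal V=\{(u,c)\in[0,1]^{2n}:c_{j_0}=0\}$. The game has $K$ distinct outcomes.

**Best responses.** For $v=(u,c)\in\mathcal V$, let $\mathrm{BR}(v)=\arg\max\{u^\top y:y\in\Delta_n,\ c^\top y\le\rho\}$. Call $(y,\lambda)$ an *optimal pair* for $v$ if $y$ is feasible, $\lambda\ge0$, and
$$u_j+\lambda(\rho-c_j)\le u^\top y\quad\text{for all }j.$$
Then $y\in\mathrm{BR}(v)$, and taking $j=j_0$ gives $\lambda\le1/\rho$. By LP duality there is an optimal pair with $y=qe_a+(1-q)e_b$ for some actions $a,b$ and some $q\in[0,1]$.

**Budgeted Stackelberg Equilibrium.** The benchmark is
$$\mathtt{BSE}=\max\{x^\top U_Oy:\ x\text{ a mixed strategy},\ y\in\mathrm{BR}(x^\top U_L,x^\top C_L)\}.$$
Let $w_t=U_O[i_t,:]-\mathtt{BSE}\cdot\mathbf 1$. Its entries lie in $[-1,1]$ and differ from one another by at most $1$. A nonnegative weighting $x$ of the rounds is a multiple of a mixed strategy, so
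$$\sum_tx_t(v_t-v)=0\ \text{ and }\ y\in\mathrm{BR}(v)\quad\Longrightarrow\quad\sum_tx_tw_t^\top y\le0.\tag{1}$$

**Regret.** An interval $I$ is *stationary* if for every $t\in I$, given the past, $i_t$ is drawn from the same fixed distribution. Write $v^\star=(u^\star,c^\star)$ for the mean outcome and take $y^\star\in\mathrm{BR}(v^\star)$. The regret on $I$ is $|I|\,u^{\star\top}y^\star-\mathbb E\sum_{t\in I}U_L[i_t,j_t]$.

Our target rate is $R(\ell)=\sqrt{\ell\log(enT/\ell)}$. It is increasing on $(0,T]$, and $R(2^{-i}\ell)\le2^{-i/2}\sqrt{1+i}\,R(\ell)$. Hence
$$\sum_{i\ge0}R(2^{-i}\ell)=O(R(\ell))\qquad\text{and}\qquad\sum_{k=1}^{\ell}R(k)/k=O(R(\ell)).\tag{2}$$

All constants in $O(\cdot)$ are absolute. As in [FST26b], linear programs and projections count as polynomial-time operations.

## 3 Non-manipulable Algorithm for Large Games

This section gives the outer algorithm. It then reduces budget control and regret to a single quantity.

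**Coordinates.** Let $d=2n+1$, and lift each outcome $v$ to $(v,1)\in\mathbb R^d$. The learner keeps a *spanner*. This is a list of observed outcomes $s_1,\dots,s_r$ with linearly independent lifts, such that every observed lift is a combination of them with coefficients in $[-2,2]$.

When a new outcome violates this, the learner performs an *update*. It first appends the outcome if its lift is outside the span. Then, while some observed outcome has a coefficient of absolute value above $2$, it takes the largest such coefficient and swaps that outcome in for the corresponding $s_p$. An *epoch* is a maximal run of rounds played with the same spanner.

**Lemma 3.1.** *There are at most $\bar E=\min\{K,O(n^2(B+\log n))\}$ updates. Each uses $O(d\log d)$ swaps.*

*Proof.* Only new outcomes trigger updates. Each swap more than doubles the $r$-dimensional volume spanned by the lifts. That volume lies in $[2^{-Br},d^{r/2}]$, because the Gram determinant is a positive integer multiple of $Q^{-2r}$. So at most $r(B+\log_2d)$ swaps occur at each size $r\le d$.

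For the second claim, use the old spanner as a basis, together with the new outcome if it was appended. All old outcomes have coordinates in $[-2,2]$. Expanding determinants shows that the volume after the first step of the update is within a factor $d!\,2^d$ of the largest possible. ∎

For $\alpha\in\mathbb R^r$, define linear maps by $(u(\alpha),c(\alpha),m(\alpha))=\sum_p\alpha_p(s_p,1)$. When $m(\alpha)>0$, put $v(\alpha)=(u(\alpha),c(\alpha))/m(\alpha)$. The polytope
$$\mathcal P=\{f\in[-2,2]^r:\ m(f)=1,\ v(f)\in\mathcal V\}$$
contains the coordinates of all observed outcomes. An outcome triggers an update exactly when it has no coordinates in $\mathcal P$.

**The algorithm.** Set
$$\varepsilon=n^{7/2}T^{-1/3},\qquad\Gamma_1(k)=n\sqrt{kT}+\frac k\rho,\qquad\Gamma_2(E)=\frac{n^4E\,T^{2/3}\log^4T}{\rho}.$$
Let $K_t$ and $E_t$ count the distinct outcomes and the updates before round $t$.

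> **Algorithm 1.** In round $t$, use the first case that applies.
>
> 1. *Idle round.* If past spending is at least $\rho t-1$, play $j_0$.
> 2. *Exact round.* If $\varepsilon>1/4$ or $\Gamma_1(K_t)\le\Gamma_2(E_t)$, draw a forecast $f_t\in\Delta_{K_t}$ over the observed outcomes (Section 6). The target is its mean outcome.
> 3. *Certified round.* If the alarm of Section 5 is off, the target is the current estimate $\hat v$.
> 4. *Snapped round.* Otherwise draw a forecast $f_t\in\mathcal P$ (Section 6) with its perturbation $z_t$ (Section 4). The target is $v(f_t+z_t)$.
>
> In cases 2–4 the round is *active*: take an optimal pair $(y_t,\lambda_t)$ for the target and play $j_t\sim y_t$. After every round, update the spanner if needed.

Round 1 is idle. By induction, spending through round $t$ is at most $\rho t$. Cases 3 and 4 require $\varepsilon\le1/4$, which implies $en\le T$. We assume this whenever we discuss them.

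**Scores.** For a pair $(y,\lambda)$, define
$$\phi_0(v)=c^\top y-\rho,\qquad\phi_j(v)=\frac\rho3\left(u_j+\lambda(\rho-c_j)-u^\top y\right)\quad(j\in[n]).$$
Each score is affine, is bounded by $1$ in absolute value on $\mathcal V$, and has a linear part of $\ell_1$-norm at most $1$. It is nonpositive at any $v$ for which $(y,\lambda)$ is optimal.

Let $\phi_{j,t}$ be the score of $(y_t,\lambda_t)$ at $v_t$, with $\phi_{j,t}=0$ in idle rounds. Define
$$\Phi(I)=\max_{0\le j\le n}\ \mathbb E\Big[\max_{I'}\sum_{t\in I'}\phi_{j,t}\Big],$$
where $I'$ ranges over the prefixes of $I$, including the empty one.

**Lemma 3.2.** *Any interval $I$ contains at most $(\Phi(I)+3\sqrt{|I|})/\rho$ idle rounds in expectation. If $I$ is stationary, its regret is at most $(4\Phi(I)+3\sqrt{|I|})/\rho$.*

*Proof.* Suppose $I$ starts after round $t_0$ and contains $N\ge1$ idle rounds, the last being $t$. Spending is at most $\rho t_0$ through round $t_0$ and at least $\rho t-1$ through round $t$. Therefore
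$$\rho N-1\le\sum_{\text{active }s\in(t_0,t]}(c_{s,j_s}-\rho)=\sum_{\text{active }s\in(t_0,t]}\big(\phi_{0,s}+c_{s,j_s}-c_s^\top y_s\big).$$
The terms $c_{s,j_s}-c_s^\top y_s$ are martingale differences bounded by $1$. By Doob's inequality, their largest partial sum has expectation at most $2\sqrt{|I|}$. This proves the first claim.

In a stationary interval, $v_t$ is independent of the past and of $(y_t,\lambda_t)$. Also $\lambda_t(\rho-c^{\star\top}y^\star)\ge0$. So the regret from active rounds is at most $\frac3\rho\sum_jy^\star_j\,\mathbb E\sum_{t\in I}\phi_{j,t}\le3\Phi(I)/\rho$. Each idle round adds at most $1$. ∎

## 4 Snapping and Regrouping (Low Manipulability)

Fix an epoch. We bound the optimizer's gain in its snapped rounds without reference to $K$.

### 4.1 Snapping Forecasts to Convex Classes

**Lemma 4.1.** *There is a family of $M=O(n^8\varepsilon^{-1}\log T)$ subsets of $\mathbb R^r$, called classes, with the following properties. Each class has two associated actions $a,b$. Each point $\alpha$ of the class has a weight $q(\alpha)\in[0,1]$ and an explicit optimal pair for $v(\alpha)$ with $y=q(\alpha)e_a+(1-q(\alpha))e_b$. Moreover:*

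1. *If $\alpha_1,\alpha_2,\dots$ lie in one class and $x_i\ge0$ are not all zero, then $v(\sum_ix_i\alpha_i)$ has a best response $\bar qe_a+(1-\bar q)e_b$ such that, for every $q_0$,*
$$\sum_ix_i|q(\alpha_i)-\bar q|\le3\sum_ix_i|q(\alpha_i)-q_0|.$$
2. *Given $f\in\mathcal P$, one can find in expected polynomial time a vector $z\in[\varepsilon/d,4\varepsilon/d]^r$ and a class containing $f+z$. It satisfies $\|v(f+z)-v(f)\|_\infty\le4\varepsilon$.*

The proof uses two perturbations. A random one makes the optimal basis of the learner's LP locally stable. A much smaller one then puts the multiplier on a grid.

*Proof.* We work in the convex cone of those $\alpha$ with $m(\alpha)>0$ and $v(\alpha)\in\mathcal V$. For $z$ as in part 2, $v(f+z)$ is a mixture of $v(f)$ with spanner outcomes, and the latter have total weight at most $m(z)\le4\varepsilon$. So $f+z$ is in the cone and the distance bound holds. Also $\|f+z\|_1\le3d$.

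*Types.* Define the linear forms $\bar c_j=c_j-\rho m$. For a pair $(a,b)$, write $G=\bar c_a-\bar c_b$ and $U=u_a-u_b$. We say that $\alpha$ has

- *type $b$* if $\bar c_b\le0$ and $u_j-u_b\le0$ for all $j$;
- *type $(a,b)$* if $\bar c_a>0\ge\bar c_b$, $U>0$, and $(u_j-u_b)G-U(\bar c_j-\bar c_b)\le0$ for all $j$.

Every point has a type. To see this, let $\lambda$ be the smallest minimizer of $\max_j(u_j-\lambda\bar c_j)$ over $\lambda\ge0$, which exists because $\bar c_{j_0}<0$. The right derivative at $\lambda$ is nonnegative, so some maximizer $b$ has $\bar c_b\le0$. If $\lambda=0$, the point has type $b$. Otherwise the left derivative is negative, so some maximizer $a$ has $\bar c_a>0$. Then $\lambda=U/G$ and the point has type $(a,b)$.

For type $b$, the pair $(e_b,0)$ is optimal, and we set $a=b$ and $q=0$. For type $(a,b)$, the weight $q=-\bar c_b/G$ spends exactly $\rho$, and it forms an optimal pair with $\lambda=U/G$.

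*Grids.* Let $\sigma=\varepsilon/(16n^3d^2)$ and $N=\lceil3d/\sigma\rceil$. Fix $(a,b)$ with $G\not\equiv0$. If the map $(G,U):\mathbb R^r\to\mathbb R^2$ has rank one, then $U/G$ is constant. Let $\Lambda_{ab}$ consist of that constant.

Otherwise choose the two columns $p,p'$ of this map with the largest absolute determinant, and write
$$(G,U)(\alpha)=\xi(\alpha)\,(G,U)(e_p)+\xi'(\alpha)\,(G,U)(e_{p'}).$$
By Cramer's rule, $|\xi(\alpha)|,|\xi'(\alpha)|\le\|\alpha\|_1$. Consider the lines $\xi=k\xi'/N$ and $\xi'=k\xi/N$ for integers $|k|\le N$. On each line, $U/G$ is constant where it is defined. Let $\Lambda_{ab}$ be the set of these at most $4N+2$ values.

*Classes.* The points of type $b$ form one class. Let $\|G\|=\max_p|G(e_p)|$. For each $\lambda\in\Lambda_{ab}$ and each integer $h$ with $\sigma/4\le2^h\le3d$, the points of type $(a,b)$ with
$$U=\lambda G\qquad\text{and}\qquad2^h\le G/\|G\|<2^{h+1}$$
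form a class. The total number is $O(n^2N\log(d/\sigma))=O(n^8\varepsilon^{-1}\log T)$.

*Part 1.* The claim is immediate for type $b$. For type $(a,b)$, once $U=\lambda G$ the quadratic conditions become the linear conditions $u_j-u_b\le\lambda(\bar c_j-\bar c_b)$. Hence $\sum_ix_i\alpha_i$ has type $(a,b)$, with weight
$$\bar q=\frac{\sum_ix_iG(\alpha_i)q(\alpha_i)}{\sum_ix_iG(\alpha_i)}.$$
The values $G(\alpha_i)$ are within a factor $2$ of each other, so $|\bar q-q_0|\sum_ix_i\le2\sum_ix_i|q(\alpha_i)-q_0|$. The triangle inequality gives the claim.

*Part 2.* Draw $\alpha^0$ uniformly from $f+[2\varepsilon/d,3\varepsilon/d]^r$. Types are determined by the signs of at most $2n^3$ polynomials of degree at most two. Call $\alpha^0$ *stable* if each of them has constant sign on each segment $\{\alpha^0+xe_p:|x|\le\sigma\}$.

On such a line, a polynomial is identically zero or has at most two roots. So it fails the condition for a given $p$ with probability at most $4\sigma d/\varepsilon$. By a union bound, $\alpha^0$ is stable with probability at least $1/2$. Stability is easy to check, and we resample until it holds.

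If $\alpha^0$ has type $b$, or type $(a,b)$ with rank one, take $\alpha=\alpha^0$. Otherwise suppose $|\xi|\le|\xi'|$ at $\alpha^0$, the other case being symmetric. Moving along $e_p$ changes $\xi$ at unit rate and fixes $\xi'$. A move of length at most $3d/(2N)\le\sigma/2$ therefore reaches a point $\alpha$ on a grid line. By stability, $\alpha$ has the same type.

For type $(a,b)$, stability also gives $G(\alpha^0)>\sigma\|G\|$. Hence $\sigma/2<G(\alpha)/\|G\|\le3d$, and $\alpha$ lies in a class. Put $z=\alpha-f$. ∎

### 4.2 Regrouping Implies Non-manipulability

Let $A$ be the set of snapped rounds of the epoch that use a given class and do not trigger an update. For $t\in A$, let $o_t\in\mathcal P$ be the coordinates of $v_t$, let $\delta_t=o_t-f_t\in[-4,4]^r$, and let $q_t=q(f_t+z_t)$. Sort $A$ by the *key* $T\lfloor Tq_t\rfloor+t$. A *run* is a set of consecutive elements in this order.

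**Theorem 4.2.** *Suppose $H\ge1$ and*
$$\sum_{t\in D}\log(1+\theta^\top\delta_t)\le H\quad\text{for every run }D\text{ and every }\|\theta\|_1\le1/8.\tag{3}$$
*Then $\sum_{t\in A}w_t^\top y_t\le4\varepsilon|A|+O(dH\varepsilon^{-1}\log^2T)$.*

We first balance each run by slightly reweighting its rounds. Differences between the weights at successive scales then give balanced pieces. A piece from a long run carries only a small fraction of that run's mass, so it can be spread over the run cheaply.

*Proof.* *Step 1: balancing a run.* We claim that for every run $D$ and $\tau\in(0,1]$ there are weights $\pi_t$ with
$$|\pi_t-(1-\tau)|\le\tau/4\qquad\text{and}\qquad\Big\|\sum_{t\in D}\pi_t\delta_t\Big\|_\infty\le16H/\tau.\tag{4}$$
Take $\|\theta\|_1\le1$ and apply (3) to $\tau\theta/16$. Using $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, and $|\theta^\top\delta_t|\le4$, we get
$$\sum_{t\in D}\theta^\top\delta_t\le\frac{16H}\tau+\frac\tau4\sum_{t\in D}|\theta^\top\delta_t|.$$
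The right side is nonnegative, so the inequality survives multiplying the left side by $1-\tau$. By the minimax theorem, the smallest norm attainable in (4) is
$$\max_{\|\theta\|_1\le1}\Big[(1-\tau)\sum_{t\in D}\theta^\top\delta_t-\frac\tau4\sum_{t\in D}|\theta^\top\delta_t|\Big]\le\frac{16H}\tau.$$

*Step 2: forming groups.* Let $J=\log_2(2T)$ and $\mu=\lceil200dHJ/\varepsilon\rceil$. Discard the last $|A|\bmod\mu$ elements of $A$, and cut the rest into runs of size $\mu$, called *cells*. Using the binary expansion of the number of cells, arrange them in order as the leaves of at most $J$ complete binary trees. A node at level $\ell$ is a run of $2^\ell$ cells.

Apply (4) to each node at level $\ell$ with $\tau=2^{-\ell-1}$, obtaining weights $\pi^\ell_t$. Put $p^0_t=\pi^0_t$ and $p^\ell_t=\pi^\ell_t-\pi^{\ell-1}_t$. For a node $D$ at level $\ell$, applying (4) to $D$ and to its children gives
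$$p^0_t\ge3/8,\qquad0\le p^\ell_t\le2^{-\ell},\qquad\Big\|\sum_{t\in D}p^\ell_t\delta_t\Big\|_\infty\le64H\,2^\ell.$$

Share each node's weights equally among its cells. That is, if the cell $Z$ has ancestors $Z=D_0\subset\dots\subset D_h$, define
$$x^Z_t=\sum_{\ell:\,t\in D_\ell}2^{-\ell}p^\ell_t.$$
Then
$$\sum_tx^Z_t\ge3\mu/8\qquad\text{and}\qquad\Big\|\sum_tx^Z_t\delta_t\Big\|_\infty\le64HJ.\tag{5}$$
In a tree of height $h$ we have $\sum_Zx^Z_t=\pi^h_t\in[1-2^{-h},1]$. So each tree leaves at most $\mu$ units of mass unassigned.

*Step 3: each group is an exact commitment.* Let $\beta=\sum_tx^Z_t(z_t-\delta_t)$. Every coordinate of $z_t$ is at least $\varepsilon/d$, so (5) and the choice of $\mu$ give $\beta\ge0$. Since $m(\delta_t)=0$, we also have $\sum_p\beta_p\le4\varepsilon\sum_tx^Z_t$. By construction,
$$\sum_tx^Z_to_t+\beta=\sum_tx^Z_t(f_t+z_t).$$

Put weight $x^Z_t$ on round $t$, and add weight $\beta_p$ on a round in which $s_p$ was observed. The mean outcome of this weighting is exactly $v(\sum_tx^Z_t(f_t+z_t))$. Let $y^Z$ be the best response to it from Lemma 4.1. By (1), and since the entries of every $w_t$ are at least $-1$,
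$$\sum_tx^Z_tw_t^\top y^Z\le4\varepsilon\sum_tx^Z_t.$$

*Step 4: returning to the responses played.* Let $\operatorname{wd}(D)=\max_{t\in D}q_t-\min_{t\in D}q_t$. Apply Lemma 4.1 with $q_0$ equal to the weight of any round in $Z$. Level $\ell$ contributes mass at most $2^{-\ell}\mu$ to $x^Z$, so
$$\sum_tx^Z_tw_t^\top(y_t-y^Z)\le3\sum_tx^Z_t|q_t-q_0|\le3\mu\sum_\ell2^{-\ell}\operatorname{wd}(D_\ell).$$
When we sum over $Z$, each node at level $\ell$ appears $2^\ell$ times. The nodes at one level are disjoint runs. Their widths sum to at most $2$, because the keys sort the weights up to an error of $1/T$. The total over all cells is thus at most $6\mu J$.

Adding the discarded and unassigned mass gives $\sum_{t\in A}w_t^\top y_t\le4\varepsilon|A|+8\mu J$. ∎

## 5 Certified Estimates (Low Stochastic Regret)

We now define the estimate and the alarm. Their purpose is to make snapped rounds rare in stationary intervals.

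**Repair cost.** For $A\subseteq[t]$ and $\hat v\in\mathcal V$, let
$$\kappa_t(A,\hat v)=\min\Big\{\|x-\mathbf 1_A\|_1:\ x\in\mathbb R^t_{\ge0},\ \sum_{s\le t}x_s(v_s-\hat v)=0\Big\}.$$
For an affine function $h$, let $\bar h$ be $h$ clipped to $[-1,1]$. Dualizing the equality constraint and minimizing over each $x_s$ gives
$$\kappa_t(A,\hat v)=\max\Big\{\sum_{s\in A}\bar h(v_s):\ h\text{ affine},\ h(\hat v)=0,\ h(v_s)\ge-1\text{ for all }s\le t\Big\}.\tag{6}$$

Halfspaces in $\mathbb R^{2n}$ have VC dimension $2n+1$, and $\bar h=-1+\int_{-1}^1\mathbf 1[h>x]\,dx$. The Vapnik–Chervonenkis inequality [VC71] therefore gives an absolute constant $C$ with the following property. For $k\le T$ i.i.d. samples, with probability at least $1-T^{-4}$,
$$\Big|\sum_{i=1}^k\bar h(v_i)-k\,\mathbb E\bar h\Big|\le C\sqrt{nk\log T}\quad\text{for all affine }h.\tag{7}$$

**The estimate.** Cut time into *blocks* of $L=\lceil\varepsilon^{-2}\rceil\le T^{2/3}$ rounds. Put $\kappa_0=C\sqrt{nL\log T}$ and $\gamma_\ell=R(\ell)/\ell$, which decreases in $\ell$.

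Consider a block that starts after round $t_0\ge L$, and let $W$ be the previous block. For $\ell\in\{L,2L,4L,\dots\}$ with $\ell\le t_0$, let $\hat v_\ell$ be the mean of the last $\ell$ outcomes. Call $\ell$ *admissible* if
$$\kappa_{t_0}(W,\hat v_\ell)\le2\kappa_0\qquad\text{and}\qquad\|\hat v_\ell-\hat v_{\ell'}\|_\infty\le2\gamma_{\ell'}\ \text{ for all window lengths }\ell'\le\ell.$$
The length $L$ is always admissible. The block's estimate $\hat v$ is $\hat v_\ell$ for the largest admissible $\ell$. All certified rounds of the block use the same optimal pair for $\hat v$.

**The alarm.** The alarm is on throughout the first block. In each later block it starts off. It turns on before round $t$, and stays on until the block ends, if either of the following holds:

- **(A1)** For some $1\le k\le t-1-t_0$, the mean of the last $k$ outcomes is more than $8\sqrt{\log T/k}$ from $\hat v$ in $\ell_\infty$.
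- **(A2)** $\kappa_{t-1}(A,\hat v)>4\kappa_0$, where $A$ is the set of earlier certified rounds of the block.

**Lemma 5.1.** *Against any optimizer, the sum of $w_t^\top y_t$ over the certified rounds of any prefix of $[T]$ is at most $O(n^4T^{2/3}\sqrt{\log T})$. The same holds for each sum of scores $\phi_{j,t}$.*

*Proof.* Consider the last certified round of a block within the prefix. Condition (A2) is false there, so the indicator of the earlier certified rounds is within $4\kappa_0$ of a weighting $x\ge0$ with $\sum_sx_s(v_s-\hat v)=0$.

Evaluate the block's optimal pair against this weighting. The gain is nonpositive by (1), and each score is nonpositive because it is affine. All terms are bounded by $1$, so the block contributes at most $4\kappa_0+1$. There are at most $T/L$ blocks after the first, for a total of $O(\varepsilon T\sqrt{n\log T})$. ∎

**Lemma 5.2.** *If $I$ is stationary, then*
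$$\mathbb E\Big[4\varepsilon\cdot\#\{\text{snapped }t\in I\}+\sum_{\text{certified }t\in I}\|\hat v-v^\star\|_\infty\Big]=O(R(|I|)).$$

*Proof.* Call a block meeting $I$ *settled* if its predecessor is contained in $I$. At most two blocks meeting $I$ are not settled. Let $\mathcal G$ be the event that:

- every window of $k$ consecutive rounds in $I$ satisfies (7) and has mean within $2\sqrt{\log T/k}$ of $v^\star$;
- for every settled block and every $k$, its first $k$ certified rounds in $I$, if they exist, satisfy (7).

Whether a round is certified depends only on the past. So the outcomes in the second item form an initial segment of an i.i.d. sequence. Hoeffding's inequality and a union bound give $\Pr[\mathcal G]\ge1-1/T$. The complement of $\mathcal G$ contributes $O(1)$.

*Settled blocks raise no alarm in $I$.* Assume $\mathcal G$. Admissibility and $\gamma_L\le2\sqrt{\log T/L}$ give
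$$\|\hat v-v^\star\|_\infty\le2\gamma_L+2\sqrt{\log T/L}\le6\sqrt{\log T/L}.\tag{8}$$
This rules out (A1).

Now let $h$ be feasible in (6) at time $t-1$. It is also feasible at time $t_0$, so $\sum_{s\in W}\bar h(v_s)\le2\kappa_0$. Applying (7) to $W$ gives $L\,\mathbb E\bar h\le3\kappa_0$. Applying it to $A$ then gives $\sum_{s\in A}\bar h(v_s)\le4\kappa_0$, which rules out (A2).

So $I$ contains at most $\min\{|I|,2L\}$ snapped rounds, and $4\varepsilon\min\{|I|,2L\}\le8\sqrt{|I|}$.

*Unsettled blocks.* Suppose a certified round is preceded by $k\ge1$ rounds of its block in $I$. Since (A1) is false, on $\mathcal G$ we have $\|\hat v-v^\star\|_\infty\le10\sqrt{\log T/k}$. These blocks therefore contribute $O(\sqrt{\ell\log T})$, where $\ell=\min\{|I|,L\}$. This is $O(R(|I|))$ because $\ell\le T^{2/3}$.

*Estimates in settled blocks.* Let $\ell^\star$ be the largest window length whose window lies in $I$. On $\mathcal G$, every $\ell\le\ell^\star$ meets the first admissibility condition. Indeed, if $h$ is feasible in (6) for $\hat v_\ell$, then $\sum\bar h(v_s)\le\sum h(v_s)=0$ over that window. Two uses of (7) give $L\,\mathbb E\bar h\le\kappa_0$ and then $\sum_{s\in W}\bar h(v_s)\le2\kappa_0$.

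Call $\ell\le\ell^\star$ *bad* if $\|\hat v_\ell-v^\star\|_\infty>\gamma_\ell$. By Hoeffding's inequality this has probability at most $(\ell/T)^2$. On $\mathcal G$, if no length up to $\ell$ is bad, then $\ell$ is admissible and $\|\hat v-v^\star\|_\infty\le3\gamma_\ell$.

If the smallest bad length is $\ell$, the error is therefore $O(\gamma_\ell)$: use $\ell/2$ when $\ell>L$, and use (8) when $\ell=L$. It follows that
$$\mathbb E\big[\mathbf 1_{\mathcal G}\|\hat v-v^\star\|_\infty\big]\le3\gamma_{\ell^\star}+\sum_{\ell\le\ell^\star}(\ell/T)^2\,O(\gamma_\ell)=O(\gamma_{\ell^\star}),$$
where the sum is over window lengths. If the $k$-th round of $I$ lies in this block, then $\ell^\star\ge k/4$. Summing $O(\gamma_k)$ over $k$ and using (2) completes the proof. ∎

## 6 Minimizing the Forecast Errors

It remains to produce forecasts in exact and snapped rounds, which we call *forecast rounds*. We simulate bettors who would become rich if a guarantee failed, and we forecast so that their total wealth barely grows.

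The *domain* $\mathcal D$ is $\mathcal P$ in a snapped round. In an exact round it is $\Delta_{K_t}$, with outcomes numbered in order of appearance and $v(f)$ denoting the mean. In both cases every past outcome corresponds to a point of $\mathcal D$.

A *proposal* $\omega$ is a forecast $f\in\mathcal D$ together with the resulting optimal pair $(y,\lambda)$, where $y=qe_a+(1-q)e_b$. In a snapped round it also includes the perturbation and class from Lemma 4.1. Put $\varepsilon_t=4\varepsilon$ in snapped rounds and $\varepsilon_t=0$ otherwise.

We use two standard regret bounds:

- Projected gradient ascent from $x_1$, with step $\eta$ and gradients of norm at most $G$, has regret at most $\|x-x_1\|^2/(2\eta)+\eta G^2N/2$ against $x$ over $N$ rounds [Zin03].
- Online Newton Step has regret $O((1+GD)\,r\log T)$ for $1$-exp-concave losses with gradients bounded by $G$, on a convex set of diameter $D$ in $\mathbb R^r$ [HAK07].

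**The bettors.** Each bettor has a return $\psi(\omega,o)$ for $o\in\mathcal D$, and its wealth is multiplied by $1+\psi$. The return is $0$ in all cases not listed.

1. *Interval bettors.* There is one for each dyadic interval $D\subseteq[T]$ and each $0\le j\le n$. Its initial wealth is $(|D|/T)^2/(n+1)$ and its rate is $\eta_D=\min\{1/6,R(|D|)/|D|\}$. In forecast rounds of $D$ its return is $\eta_D(\phi_j(v(o))-\varepsilon_t)$.

2. *Table bettors.* There is one for each $k\in[T]$, with initial wealth $k^{-2}$. It keeps a table of numbers $g_{iab}(\ell)\in[0,1]$, for $i\in[T]$, $a,b\in[n]$ and $0\le\ell\le T$, all initially zero. In exact rounds its return is $\Delta(g)/(2\sqrt T)$, where
$$\Delta(g)=\sum_i(o_i-f_i)\,g_{iab}(\lfloor Tq\rfloor).$$
It updates $g$ by projected gradient ascent on the realized $\Delta$, with step $n\sqrt{k/T}$, in the Hilbert norm
$$\|g\|^2=\sum_{i,a,b}\Big(g_{iab}(0)^2+T\sum_{\ell=1}^T\big(g_{iab}(\ell)-g_{iab}(\ell-1)\big)^2\Big).$$

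3. *Class bettors.* There is one for each epoch, class and interval of keys. These $T^{O(1)}$ bettors share one unit of initial wealth equally. In a snapped round whose epoch, class and key match, the return is $\theta^\top(o-f)$. The bettor chooses $\|\theta\|_1\le1/8$ by Online Newton Step on its realized losses $-\log(1+\theta^\top\delta_t)$.

**The forecaster.** Every return is affine in $o$, lies in $[-1/2,1/2]$, and is nonpositive at $o=f$. Let $\bar\psi$ be the wealth-weighted average return. Its coefficient vector $\nabla(\omega)$ satisfies $\|\nabla(\omega)\|_\infty\le1$ and $\bar\psi(\omega,o)\le\nabla(\omega)^\top(o-f)$.

Simulate $N=16T^4$ steps of projected gradient ascent on $\mathcal D$. At each iterate $f$, form a proposal $\omega$ and use the gradient $\nabla(\omega)$. The gradients have norm at most $\sqrt T$ and the diameter is at most $4\sqrt T$, so step $4/\sqrt N$ gives regret at most $4T\sqrt N$. The uniform distribution $F_t$ over these proposals therefore satisfies
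$$\mathbb E_{\omega\sim F_t}\bar\psi(\omega,o)\le1/T\quad\text{for all }o\in\mathcal D.\tag{9}$$
The learner draws its proposal from $F_t$, and the bettors are paid according to that draw.

**Surprises.** A forecast round is a *surprise* if $v_t$ is new in an exact round, or triggers an update in a snapped round. Inequality (9) does not cover these rounds, so we pay the bettors as follows.

- Table bettors use the same formula, with $o$ the indicator of the new outcome. The entries for that outcome are still zero, because the projection acts separately on each $i$.
- In a snapped round, every class bettor of the ending epoch gets return $-1/2$.
- Interval bettors pay a tax. Let $\Psi_t(v)$ be the average of $\mathbb E_{\omega\sim F_t}\phi_j(v)$ over the bettors $(D,j)$ with $t\in D$, weighted by wealth times rate. Their return is $\eta_D(\phi_{j,t}-\varepsilon_t-\chi_t)$, where
$$\chi_t=\Big(\Psi_t(v_t)-\max_{s<t}\Psi_t(v_s)\Big)_+\in[0,1].$$

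Set $\chi_t=0$ in all other rounds. All returns still lie in $[-1/2,1/2]$.

**Lemma 6.1.** *Let $X_t$ be the total wealth after round $t$, and let $\Xi=\max\{1,\max_t\log X_t\}$. Against any optimizer, $\mathbb E\,\Xi=O(1)$.*

*Proof.* In a surprise, let $v_s$ be a past outcome that maximizes $\Psi_t$. The tax makes the interval bettors' expected total profit at $v_t$ no larger than it would be at $v_s$. Every other bettor's return at $v_t$ is at most its return at $v_s$. So the bound (9) also holds for the actual returns in a surprise.

Thus $X_t(1+1/T)^{-t}$ is a nonnegative supermartingale, with $X_0\le5$. Ville's inequality gives $\Pr[\max_tX_t\ge x]\le5e/x$. ∎

### 6.1 Bounding the Scores and the Optimizer's Gain

No bettor's wealth ever exceeds $e^\Xi$. We apply this to each family in turn.

**Lemma 6.2.** *For every interval $I$ and every $j$,*
$$\sum_{\text{forecast }t\in I}\phi_{j,t}\le O(\Xi\,R(|I|))+\sum_{t\in I}(\varepsilon_t+\chi_t).$$
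*If $I$ is stationary, then $\mathbb E\sum_{t\in I}\chi_t=O(R(|I|))$.*

*Proof.* For a dyadic interval $D$, the wealth bound and $\log(1+x)\ge x-x^2$ give
$$\sum_{\text{forecast }t\in D}(\phi_{j,t}-\varepsilon_t-\chi_t)\le\frac{\Xi+2\log(enT/|D|)}{\eta_D}+9\eta_D|D|.$$
If $\eta_D<1/6$, the right side is $O(\Xi R(|D|))$. Otherwise the left side is at most $|D|\le6R(|D|)$. Split $I$ into dyadic intervals, at most two of each length, and apply (2).

For the second claim, suppose round $t$ is preceded by $k\ge1$ rounds of $I$. Then $\chi_t\le(\theta^\top v_t-b)_+$, where $\|\theta\|_1\le1$ and $|b|\le1$, and both are independent of $v_t$. This function vanishes on those $k$ i.i.d. outcomes.

So $\mathbb E\chi_t$ is at most the expected largest gap between the true and empirical means over all such functions. By symmetrization, contraction and Massart's lemma, that gap is at most $2(\sqrt{2\log(4n)}+1)/\sqrt k$. Sum over $k$. ∎

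Let $K'$ count the distinct outcomes up to and including the last exact round. Let $E'$ be the value of $E_t$ in the last certified or snapped round. Each is zero if there is no such round.

**Lemma 6.3.** *On every path,*
$$\sum_{t\text{ exact}}w_t^\top y_t\le O\big(\Xi\,\Gamma_1(K')\big)\qquad\text{and}\qquad\sum_{t\text{ snapped}}w_t^\top y_t\le O\big(\Xi\,\rho\,\Gamma_2(E')\big).$$

*Proof.* *Exact rounds.* We use the comparator of [FST26b]. For $i\le K'$, let $g^\star_{iab}(\ell)$ be the optimizer's best payoff against $\frac\ell Te_a+(1-\frac\ell T)e_b$ among its actions that produce outcome $i$. Set all other entries to zero. Consecutive entries differ by at most $1/T$, so $\|g^\star\|^2\le2n^2K'$.

Suppose the proposal in round $t$ has weight $q$, put $\ell=\lfloor Tq\rfloor$, and let the outcome be number $i$. The optimizer's payoff against $y_t$ is at most $g^\star_{iab}(\ell)+1/T$. Since $y_t$ best responds to the mean of $f_t$, we also have $\sum_{i'}f_{t,i'}\,g^\star_{i'ab}(\ell)\le\mathtt{BSE}+1/T$. Hence $w_t^\top y_t\le\Delta_t(g^\star)+2/T$.

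By Cauchy–Schwarz, $|g_{iab}(\ell)|\le\sqrt2\|g_{iab}\|$. So the linear functional $\Delta_t$ has norm at most $\sqrt2\|o_t-f_t\|_2\le2$. Let $g^t$ be the table of bettor $K'$. Its regret bound and its wealth bound give, respectively,
$$\sum_t\big(\Delta_t(g^\star)-\Delta_t(g^t)\big)\le3n\sqrt{K'T},\qquad\sum_t\Delta_t(g^t)\le2\sqrt T\,(\Xi+2\log K'+1/4).$$
Adding them proves the first claim.

*Snapped rounds.* A class bettor's losses are $1$-exp-concave, with $G\le8\sqrt d$ and $D\le1/4$. Combine its regret bound with its wealth bound, taken before any surprise that ends the epoch. This gives (3) for every class and run, with $H=\Xi+O(n^{3/2}\log T)$.

Apply Theorem 4.2 to the $M$ classes of each of at most $E'$ epochs, and charge $1$ for each surprise. The total is at most
$$4\varepsilon T+E'+O\big(\Xi\,E'\,n^{21/2}\varepsilon^{-2}\log^4T\big).$$
Substituting $\varepsilon=n^{7/2}T^{-1/3}$ proves the claim. ∎

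### 6.2 Combining the Pieces: Main Guarantees

**Theorem 6.4.** *Algorithm 1 runs in expected time $\mathrm{poly}(T,n)$, never exceeds its budget, and guarantees the following.*

1. ***Non-manipulability.*** *Against any adaptive optimizer, with $\bar E$ as in Lemma 3.1,*
$$\mathbb E\sum_{t=1}^TU_O[i_t,j_t]\le\mathtt{BSE}\cdot T+O\Big(\min\{\Gamma_1(K),\Gamma_2(\bar E)\}+\frac{\sqrt{T\log n}}\rho\Big).$$
2. ***Low interval stochastic regret.*** *On every stationary interval $I$, the regret is $O\big(\sqrt{|I|\log(enT/|I|)}/\rho\big)$, regardless of the optimizer's play outside $I$.*

*Proof.* Budget feasibility was shown in Section 3. There are polynomially many bettors, simulated steps, swaps and linear programs, each of polynomial size.

*Part 1.* Let $\Gamma=\min\{\Gamma_1(K),\Gamma_2(\bar E)\}$ if $\varepsilon\le1/4$, and let $\Gamma=\Gamma_1(K)$ otherwise. In the latter case $\Gamma_2(\bar E)>T/4$, while the gain is at most $T$. So in both cases it suffices to bound the gain by $O(\Gamma+R(T)/\rho)$.

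In the last exact round $t$, the rule in case 2 gives $\Gamma_1(K_t)\le\Gamma$. Since $K'\le2K_t$, we get $\Gamma_1(K')\le2\Gamma$. The same rule, in the last certified or snapped round, gives $\Gamma_2(E')\le\Gamma$. By Lemmas 5.1, 6.1 and 6.3, the expected gain in active rounds is $O(\Gamma)$.

There are at most $K'+E'$ surprises, so $\sum_t\chi_t=O(\rho\Gamma)$. If any certified or snapped round occurs, then $\rho\Gamma\ge n^4T^{2/3}\log^4T$. This bounds both $\sum_t\varepsilon_t$ and the scores in Lemma 5.1 by $O(\rho\Gamma)$. Lemma 6.2 now gives $\Phi([T])=O(\rho\Gamma+R(T))$. By Lemma 3.2, idle rounds add $O(\Gamma+R(T)/\rho)$ to the expected gain.

*Part 2.* By Lemmas 5.2, 6.1 and 6.2, forecast rounds contribute $O(R(|I|))$ to $\Phi(I)$. In a certified round, $\phi_j(\hat v)\le0$, so
$$\phi_{j,t}\le\big(\phi_j(v_t)-\phi_j(v^\star)\big)+\|\hat v-v^\star\|_\infty.$$
The first terms are bounded martingale differences, and contribute $O(\sqrt{|I|})$ by Doob's inequality. The second terms contribute $O(R(|I|))$ by Lemma 5.2. Thus $\Phi(I)=O(R(|I|))$, and Lemma 3.2 gives the regret bound. ∎

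## 7 Budgeted Optimizers and Known Matrices

**Budgeted optimizers.** Suppose the optimizer has a cost matrix $C_O$ with entries in $[0,1]$, a budget $\rho_OT$, and a null action. Let $\mathtt{BSE}_2$ be its two-phase BSE value. By [FST26b, Lemma 7.1], there is $\nu\in[0,1/\rho_O]$ such that $\mathtt{BSE}_2$ equals the unbudgeted BSE value of the payoffs $U_O-\nu C_O+\nu\rho_O$.

**Corollary 7.1.** *Against a budgeted optimizer, part 1 of Theorem 6.4 holds with $\mathtt{BSE}_2$ in place of $\mathtt{BSE}$ and the error multiplied by $1+1/\rho_O$.*

*Proof.* The learner does not depend on $U_O$. Apply the theorem to $(U_O+\nu(1-C_O))/(1+\nu)$, whose entries lie in $[0,1]$. Multiply by $1+\nu$ and use $\sum_tC_O[i_t,j_t]\le\rho_OT$. ∎

**Known matrices.** Precision enters our analysis only through the number of spanner updates.

**Corollary 7.2.** *If the learner knows $U_L$ and $C_L$, or just a spanner of the game's outcomes, then Theorem 6.4 holds with $\bar E=1$. In particular, the optimizer's expected gain is $O(n^4T^{2/3}\log^4T/\rho)$ for arbitrary real entries and any number of optimizer actions.*

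*Proof.* Start from a spanner of all outcomes, computed before play, and set $E_t=1$ throughout. No update ever occurs. In Step 3 of Theorem 4.2, put the weight $\beta_p$ on an optimizer action that produces $s_p$. Implication (1) holds whether or not that action has been played. The rest of the proof is unchanged. ∎
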